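\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\K{\mathcal{K}}
\newcommand\M{\mathcal{M}}
\newcommand\V{\mathcal{V}}
\newcommand\W{\mathcal{W}}
\newcommand\Li{\mathcal{L}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\title{\bf Asymptotic Stability of Switched Systems with a Weak Lyapunov Function: an Elementary Proof of the Jouan--Naciri Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider switched systems made of finitely many smooth vector fields with a common smooth weak Lyapunov function. Jouan and Naciri gave a geometric condition under which such a system is asymptotically stable for all regular inputs.

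We derive their theorem from one finite-difference inequality for a real function of time, without passing to the limit in the inputs or in the trajectories.

The same inequality proves their criterion for general inputs. It also shows that, for nonchaotic inputs, the lower bounds on the activation times can be replaced by the divergence of certain series.
\end{abstract}

\section{Introduction}

This note deals with systems that switch among smooth vector fields $f_1,\ldots,f_p$ on $\R^d$, along each of which a given smooth positive definite function $V$ is nonincreasing. The origin is then stable, and the question is for which inputs it is attractive.

Jouan and Naciri \cite{JN}, extending the linear results of Balde and Jouan \cite{BJ}, gave an answer in terms of the sets $\M_i$ on which all the iterated Lie derivatives $\Li_{f_i}^kV$, $k\geq1$, vanish. Suppose that, near the origin, no connected subset of $\bigcup_i\M_i$ lying in a positive level set of $V$ meets every $\M_i$. Then the system is asymptotically stable for all regular inputs, a class in which no dwell-time is required. This is Theorem~1 of \cite{JN}. Their Theorem~5 is the analogue for general inputs, with the larger sets $\K_i=\{\Li_{f_i}V=0\}$. (We use the numbering of the arXiv versions.) Earlier invariance principles, under dwell-time or average dwell-time assumptions, are found in \cite{BM,MG}.

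The main step is to show that the limit sets of nonchaotic inputs lie in $\bigcup_i\M_i$. Both \cite{BJ} and \cite{JN} do this by constructing a limit of time translates of the trajectory. The former uses Ascoli's theorem. The latter uses the weak compactness of the inputs and the continuity of the solutions with respect to weak convergence. After further extractions, the continuity of the flows produces a point of the limit curve in some $\M_i$.

The proof below needs no limit curve, no compactness in a function space, and no continuous dependence of solutions. It rests on one observation: near a point where $\Li_{f_i}^kV\neq0$, following $f_i$ for a short time $\delta$ lowers $V$ by at least $c\delta^k$. As $V$ converges along the trajectory, these times must tend to zero. If this happens for all $i$ near one limit point, the input is chaotic by definition.

The case $k=1$ of this observation, together with the bound on the speed that localizes it, is the familiar argument of Barbalat's lemma. It is used for general inputs of linear systems in \cite[Theorem~5]{BJ}, which builds on \cite{SVR}. Our contribution is to run it at order $k$, where it also handles regular inputs. The one-variable inequality that we need is classical: it is the simplest case of the sublevel set estimates recalled in \cite{CCW}, and we include its proof. The concluding appeal to connectedness is that of \cite{BJ,JN}.

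Section~\ref{Problem} fixes the definitions, and Section~\ref{Limit} contains the estimate. The theorem on regular inputs is proved in Section~\ref{Regular}. The rest is not needed for that proof: Section~\ref{General} applies the estimate to general inputs, and Section~\ref{Examples} gives two examples.

\section{Statement of the Problem}\label{Problem}

Throughout, $f_1,\ldots,f_p$ are smooth vector fields on $\R^d$ with $f_i(0)=0$, and $V$ is a common weak Lyapunov function: $V$ is smooth, $V(0)=0$, $V>0$ elsewhere, and $\Li_{f_i}V\leq0$ for all $i$.

An \emph{input} is a function $u:[0,+\infty[\,\to\{1,\ldots,p\}$ with a constant value $u_n$ on each interval $[a_n,a_{n+1}[$, where the switching times $0=a_0<a_1<\cdots$ tend to $+\infty$. If there are only finitely many switches, the sequence $(a_n)$ is continued by unit steps. We write $\delta_n=a_{n+1}-a_n$. A \emph{trajectory} is a maximal forward solution of
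\begin{equation}\tag{S}\label{S}
\dot x(t)=f_{u(t)}(x(t)).
\end{equation}
The function $V$ is nonincreasing along every trajectory.

\begin{defi}
System (\ref{S}) is \emph{uniformly stable} if to each $\varepsilon>0$ corresponds a neighborhood $\W_\varepsilon$ of $0$ such that the trajectories issued from $\W_\varepsilon$ satisfy $\|x(t)\|\leq\varepsilon$ for all $t\geq0$, whatever the input. It is \emph{asymptotically stable} for a class of inputs if, in addition, there is a neighborhood of $0$ from which all the trajectories with input in that class tend to $0$. The property is \emph{global} if this neighborhood can be taken to be $\R^d$.
\end{defi}

The next two definitions come from \cite{BJ,JN}.

\begin{defi}\label{chaotic}
An input $u$ is \emph{chaotic} if there are $\tau>0$ and times $t_n\to+\infty$ such that the greatest length of a subinterval of $[t_n,t_n+\tau]$ on which $u$ is constant tends to $0$. Otherwise it is \emph{nonchaotic}.
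\end{defi}

\begin{defi}
An input satisfies $H(i)$ if, for some $\delta>0$, there are infinitely many $n$ with $u_n=i$ and $\delta_n\geq\delta$. A nonchaotic input that satisfies $H(1),\ldots,H(p)$ is called \emph{regular}.
\end{defi}

\section{Limit Sets and a Decay Estimate}\label{Limit}

A bounded trajectory $x(\cdot)$ is defined for all $t\geq0$. For such a trajectory we always denote by $u$ its input and by $\Omega$ the set of its limit points as $t\to+\infty$, and we set
$$
v(t)=V(x(t)),\qquad R=\lim_{t\to+\infty}v(t)\geq0 .
$$
We begin with standard facts.

\begin{prop}\label{standard}
System (\ref{S}) is uniformly stable. For every bounded trajectory, $\Omega$ is a nonempty, compact and connected subset of $\{V=R\}$, and each open set containing $\Omega$ contains $x(t)$ for all large $t$. In particular $x(t)\to0$ if $R=0$.
\end{prop}

\begin{proof}
Take $\W_\varepsilon=\{y;\ \|y\|<\varepsilon,\ V(y)<\min_{\|z\|=\varepsilon}V(z)\}$. A trajectory issued from this set cannot reach the sphere of radius $\varepsilon$.

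The set $\Omega$ is the decreasing intersection of the compact connected sets $\Gamma_T=\overline{x([T,+\infty[)}$. So it is nonempty and compact, and any open set containing it contains some $\Gamma_T$. Two disjoint open sets covering $\Omega$ thus cover some $\Gamma_T$ and cannot both meet it, so $\Omega$ is connected. Finally $V=R$ on $\Omega$ by continuity.
\end{proof}

All the results below follow from the next lemma.

\begin{lem}\label{decay}
Let $x(\cdot)$ be a bounded trajectory, and let $\ell\in\R^d$, $i$ and $k\geq1$ be such that $\Li_{f_i}^kV(\ell)\neq0$. There are $c>0$ and $\tau\in\,]0,1]$ with the following property. If $\|x(t)-\ell\|<\tau$ and $u=i$ on an interval $]s,s+\delta[\,\subseteq[t,t+\tau]$, then
\begin{equation}\label{key}
c\,\delta^k\leq v(s)-v(s+\delta)\leq v(t)-R .
\end{equation}
\end{lem}

\begin{proof}
The second inequality holds because $v$ decreases to $R$.

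Since the trajectory is bounded, its speed is at most some constant $L$. Choose $b>0$ and $\tau\in\,]0,1]$ such that $|\Li_{f_i}^kV|\geq b$ on the ball of center $\ell$ and radius $(1+L)\tau$. The trajectory stays in that ball during $[t,t+\tau]$. On $[s,s+\delta]$ the function $v$ is smooth and $v^{(k)}=(\Li_{f_i}^kV)\circ x$, so this derivative has constant sign and absolute value at least $b$.

Let $h=\delta/k$ and $\Delta g(r)=g(r+h)-g(r)$. Applying the fundamental theorem of calculus $k$ times, we get
\begin{align*}
b\,h^k&\leq\Big|\int_{[0,h]^k}v^{(k)}(s+\theta_1+\cdots+\theta_k)\,d\theta\Big|\\
&=|\Delta^kv(s)|\leq2^{k-1}\big(v(s)-v(s+\delta)\big).
\end{align*}
The last step holds because $|\Delta v|\leq v(s)-v(s+\delta)$ on $[s,s+\delta-h]$, and each further difference at most doubles the bound. We may take $c=b/(2k)^k$.
\end{proof}

\begin{rema}\label{common}
Since $\delta\leq\tau\leq1$, the conclusion remains true when $c$ or $\tau$ is decreased, or when the exponent $k$ is increased. Finitely many applications of the lemma can therefore share the same $c$, $\tau$ and $k$.
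\end{rema}

\section{Stability for Regular Inputs}\label{Regular}

For $i=1,\ldots,p$ let
$$
\M_i=\bigcap_{k\geq1}\{\Li_{f_i}^kV=0\}.
$$
Thus Lemma~\ref{decay} applies, with some $k$, at every point outside $\M_i$.

\begin{prop}\label{location}
Let $x(\cdot)$ be a bounded trajectory.
\begin{enumerate}
\item If $u$ is nonchaotic, then $\Omega\subseteq\bigcup_{i=1}^p\M_i$.
\item If $u$ satisfies $H(i)$, then $\Omega$ meets $\M_i$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Suppose that $t_n\to+\infty$ and $x(t_n)\to\ell\notin\bigcup_i\M_i$. Apply Lemma~\ref{decay} at $\ell$ for every $i$, with common $c$, $\tau$, $k$. For large $n$, every subinterval of $[t_n,t_n+\tau]$ on which $u$ is constant has length at most $\big((v(t_n)-R)/c\big)^{1/k}$. This tends to $0$, so $u$ is chaotic.

2. There are $\delta>0$ and $t_n\to+\infty$ with $u=i$ on $[t_n,t_n+\delta[$. Let $\ell\in\Omega$ be a cluster point of $(x(t_n))$. If $\ell\notin\M_i$, Lemma~\ref{decay} gives $c\min(\delta,\tau)^k\leq v(t_n)-R$ for infinitely many $n$, which contradicts $v(t_n)\to R$.
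\end{proof}

\begin{theo}[{\cite[Theorem 1]{JN}}]\label{main}
Let $\V$ be a neighborhood of the origin for which the following holds:
\begin{equation}\tag{C}\label{C}
\begin{array}{l}
\text{for every $r>0$, each connected component of}\\
\text{$\{V=r\}\cap\V\cap\bigcup_{i=1}^p\M_i$ misses at least one of the $\M_i$.}
\end{array}
\end{equation}
Then (\ref{S}) is asymptotically stable for the class of regular inputs. The stability is global if $\V=\R^d$ and all trajectories are bounded, as they are when $V$ is radially unbounded.
\end{theo}

\begin{proof}
Consider a bounded trajectory with a regular input and with $\Omega\subseteq\V$. By Propositions~\ref{standard} and~\ref{location}, $\Omega$ lies in a single component of $\{V=R\}\cap\V\cap\bigcup_i\M_i$ and meets every $\M_i$. So (\ref{C}) forces $R=0$, and $x(t)\to0$.

This applies to all trajectories issued from $\W_\varepsilon$, provided that $\V$ contains the closed ball of center $0$ and radius $\varepsilon$. If $\V=\R^d$, it applies to all bounded trajectories.
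\end{proof}

The hypothesis of the global statement is the one written $\V=\W=\R^d$ in \cite{JN}.

\section{Stability for General Inputs}\label{General}

So far we have used (\ref{key}) on one interval at a time. Summing it over disjoint intervals gives information on arbitrary inputs. Let $m$ be the Lebesgue measure, and set
$$
\M_i^k=\bigcap_{j=1}^k\{\Li_{f_i}^jV=0\},\qquad \K_i=\M_i^1,\qquad J_u=\{i;\ m\{u=i\}=+\infty\}.
$$

\begin{prop}\label{series}
Let $x(\cdot)$ be a bounded trajectory, with any input.
\begin{enumerate}
\item $\Omega\subseteq\bigcup_{i\in J_u}\K_i$.
\item If $k\geq1$ and $\sum_{n:\,u_n=i}\delta_n^k=+\infty$, then $\Omega$ meets $\M_i^k$. In particular $\Omega$ meets $\K_i$ for every $i\in J_u$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Suppose that $t_n\to+\infty$ and $x(t_n)\to\ell\notin\bigcup_{i\in J_u}\K_i$. Apply Lemma~\ref{decay} at $\ell$ with $k=1$ for every $i\in J_u$, with common $c$ and $\tau$. Cut $[t_n,t_n+\tau]$ at the switching times, and sum the first inequality of (\ref{key}) over the pieces where $u\in J_u$. For large $n$ this yields
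$$
\tau\leq\frac{v(t_n)-R}{c}+m\{s\geq t_n;\ u(s)\notin J_u\}.
$$
Since $\{u\notin J_u\}$ has finite measure, the right-hand side tends to $0$, a contradiction.

2. Suppose that $\Omega$ misses $\M_i^k$. Lemma~\ref{decay} then applies at each $\ell\in\Omega$, with an exponent at most $k$ and a radius $\tau_\ell$. Finitely many of the open balls $B(\ell,\tau_\ell)$ cover $\Omega$, and their union contains $x(t)$ for large $t$. Let $c$ and $\tau$ be the smallest of the corresponding constants. For all large $n$ with $u_n=i$ we get
$$
c\min(\delta_n,\tau)^k\leq v(a_n)-v(a_{n+1}).
$$
The right-hand side is summable. Hence $\delta_n<\tau$ for all but finitely many of these $n$, and $\sum_{n:\,u_n=i}\delta_n^k<+\infty$. The last assertion is the case $k=1$.
\end{proof}

\begin{theo}[{\cite[Theorem 5]{JN}}]\label{general}
Let $J$ be a nonempty subset of $\{1,\ldots,p\}$, and let $\V$ be a neighborhood of the origin for which the following holds:
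\begin{equation}\tag{K}
\begin{array}{l}
\text{for every $r>0$, each connected component of}\\
\text{$\{V=r\}\cap\V\cap\bigcup_{i\in J}\K_i$ misses some $\K_i$ with $i\in J$.}
\end{array}
\end{equation}
Then (\ref{S}) is asymptotically stable for the class of inputs with $J_u=J$. The stability is global if $\V=\R^d$ and all trajectories are bounded.
\end{theo}

\begin{proof}
In the proof of Theorem~\ref{main}, replace the $\M_i$ by the $\K_i$, $i\in J$, and Proposition~\ref{location} by Proposition~\ref{series}.
\end{proof}

The values $k>1$ in Proposition~\ref{series} allow us to weaken the assumptions $H(i)$.

\begin{cor}\label{weaker}
Under the hypotheses of Theorem~\ref{main}, its conclusions hold for the class of nonchaotic inputs such that $\sum_{n:\,u_n=i}\delta_n^k=+\infty$ for all $i$ and all $k\geq1$.
\end{cor}

\begin{proof}
For a bounded trajectory with such an input, the compact sets $\Omega\cap\M_i^k$ are nonempty and decrease with $k$. So their intersection $\Omega\cap\M_i$ is nonempty. This was the only use of $H(i)$ in the proof of Theorem~\ref{main}.
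\end{proof}

Divergence conditions of this kind are known for linear systems with intermittent damping, where they also come from polynomial lower bounds on the dissipation; see \cite{HST} and the references there. The decay of $V$ over one dwell-time interval of a switched system is studied in \cite{JN2}.

\section{Examples}\label{Examples}

\begin{ex}
Let $p=2$. For $j=2,3,\ldots$ in turn, let $u$ equal $1$ for a time $1$, then $2$ for a time $1/\ln j$. An interval of length at most $1$ contains at most two switching times, so $u$ is nonchaotic. It does not satisfy $H(2)$, but $\sum_j(\ln j)^{-k}=+\infty$ for all $k$. The class of Corollary~\ref{weaker} is thus strictly larger than that of regular inputs.
\end{ex}

\begin{ex}
The following system appears in \cite{BM,JN}:
$$
f_1(x)=\begin{pmatrix}-x_2\\x_1-x_2\end{pmatrix},\qquad
f_2(x)=\begin{pmatrix}x_2\\-x_1-x_2\end{pmatrix},\qquad V(x)=x_1^2+x_2^2 .
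$$
For $i=1,2$ we have $\Li_{f_i}V=-2x_2^2$, and $\Li_{f_i}^3V=-4x_1^2$ on $\{x_2=0\}$. Hence $\M_i^3=\{0\}$. If $\sum_n\delta_n^3=+\infty$, Proposition~\ref{series} gives $0\in\Omega$, so $R=0$ and every trajectory tends to $0$. This covers the chaotic input that alternates with durations $\delta_n=(n+1)^{-1/3}$.

The exponent $3$ cannot be lowered here. In polar coordinates $(\rho,\theta)$ the two fields read
$$
\dot\rho=-\rho\sin^2\theta,\qquad \dot\theta=\pm1-\sin\theta\cos\theta ,
$$
with the plus sign for $f_1$. Start from $(1,0)$ and let $\varepsilon_j=j^{-1/3}/\ln j$. For $j=3,4,\ldots$ in turn, follow $f_1$ until $\theta=\varepsilon_j$, then $f_2$ until $\theta=0$. Each of these two phases lasts between $2\varepsilon_j/3$ and $2\varepsilon_j$. So $\sum_n\delta_n^\alpha=+\infty$ for $0<\alpha<3$, and in particular $a_n\to+\infty$. But $\ln\rho$ decreases by at most $\sum_j4\varepsilon_j^3<+\infty$, and the trajectory does not tend to $0$.
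\end{ex}

\end{document}
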